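\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\tJ}{\widetilde{J}}

\title{A short convergence proof for distributed Bayesian Nash equilibrium seeking in subnetwork zero-sum games, with a corrected gain condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Zhang, Chen, and Hong on subnetwork zero-sum games with continuous types. For strongly convex Lipschitz costs, a Lipschitz type density, and jointly connected digraphs, it states that their compressed distributed algorithm converges, and that the squared distance from the limit to the Bayesian Nash equilibrium (BNE) is at most a constant times the mesh size. We give a short self-contained proof, made of Jensen's inequality, a small-gain estimate, and one descent inequality used twice. We take the sparsification window at least as long as both connectivity periods. The surplus gain may be any positive number below an explicit threshold, or any gain for which the consensus estimate quoted in the original proof is true. This replaces the originally printed range of gains, on which the theorem is false: we give an example with two agents per subnetwork in which the iterates are unbounded.

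\medskip
\noindent\textbf{Keywords}: Bayesian game, subnetwork zero-sum game, surplus-based consensus, small-gain argument, discretization
\end{abstract}

\section{Introduction}

In a subnetwork zero-sum game, two teams play against each other, and each agent knows only its own share of its team's cost. Distributed equilibrium seeking in such games has been studied in continuous time \cite{GC}, over switching graphs \cite{Lou}, and by mirror descent \cite{Huang}. When players also hold private types from a continuum, strategies become functions, and a Bayesian Nash equilibrium (BNE) has to be approximated. For example, \cite{Guo} used polynomial strategies, while \cite{HZ} discretized the types in games with finitely many actions.

Zhang, Chen, and Hong \cite{ZCH} joined these two lines of work. They discretized the types and ran a penalized subgradient method with sparsified messages. Their main theorem says that the iterates converge to a limit whose squared distance to the BNE is $O(h)$, where $h$ is the mesh size. Their proof first shows, by a chain of integral estimates, that the discrete equilibrium is an $\epsilon$-BNE. It then expands the iterates in products of mixing matrices, sums the weighted consensus errors, and finishes with an exact penalty result, a lemma on summable perturbations, and a subsequence argument. The later work \cite{ZQC} followed a similar plan for aggregative games.

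That proof also depends on a quoted geometric estimate for surplus-based consensus, with a range of gains that Cai and Ishii \cite{CI12} derived for a \emph{fixed} digraph. For switching digraphs, \cite{CI14} analyzed a different, state-dependent rule, and \cite{CHV} argued from the spectra of the individual factors. Those spectra do not control a product of different matrices. We therefore prove the required consensus statement directly. Our contributions are the following.

(1) For the discretization, we view the discrete game as a uniformly small perturbation of the continuous game on the same strategy sets. The error bound then follows from Jensen's inequality.

(2) For the communication, we prove consensus for all gains below an explicit threshold, without eigenvalues or double sums. We also show that the range of gains printed in \cite{ZCH} allows divergence, so the theorem cannot be proved on that range.

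(3) For the convergence, we test one descent inequality at two points, and obtain convergence of the whole sequence. This needs only that the consensus errors tend to zero.

Beyond elementary analysis, the only outside result used is the finite-dimensional minimax theorem. Several ideas are borrowed. Averaging the density over a cell, and turning a gap into a distance by strong convexity, both occur in \cite{ZCH}. The weights in Appendix B are those of push-sum \cite{KDG,NO}, and small-gain arguments were used for distributed optimization in \cite{NOS}. The idea that surpluses push extreme states toward the average occurs in \cite{CI14}. Lemma \ref{lem_trap} is the classical argument for subgradient methods with divergent stepsize series \cite{Shor}.

Sections \ref{sec_pre} and \ref{sec_game} fix the notation and the game. Section \ref{sec_alg} states the algorithm and the theorem. Section \ref{sec_tech} gives two lemmas, proved in the appendices, and Section \ref{sec_conv} deduces the theorem. Section \ref{sec_ex} contains the counterexample, and Section \ref{sec_con} closing comments.

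\section{Preliminaries}\label{sec_pre}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, $\one$ for the all-ones vector, and $\Pi_C$ for the projection onto a closed convex set $C$. The oscillation of a vector is $\osc v=\max_i v_i-\min_i v_i$. It is a seminorm, and $\osc v\le2|v|$.

\subsection{Convex analysis}
A function $F$ on a convex subset of a Hilbert space is $\mu$-strongly convex if $F-\frac\mu2\|\cdot\|^2$ is convex. If $x^*$ minimizes such an $F$, then $F(x)-F(x^*)\ge\frac\mu2\|x-x^*\|^2$, as one sees by comparing $x^*$ with $x^*+\lambda(x-x^*)$ and letting $\lambda\downarrow0$. Hence, if $F(x_1,x_2)$ is $\mu$-strongly convex in $x_1$ and $\mu$-strongly concave in $x_2$, a saddle point $(x_1^*,x_2^*)$ satisfies
\begin{equation}\label{eq_growth}
F(x_1,x_2^*)-F(x_1^*,x_2)\ge\frac\mu2\big(\|x_1-x_1^*\|^2+\|x_2-x_2^*\|^2\big),
\end{equation}
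and is unique. By the minimax theorem \cite{Sion}, a continuous convex-concave function on a product of nonempty compact convex subsets of Euclidean spaces has a saddle point.

\subsection{Graph theory}
The digraph of a nonnegative matrix $P$ has an edge $j\to i$ when $P_{ij}>0$. We use two standard facts.
\begin{itemize}
\item[(G1)] Consider a sequence of nonnegative $n\times n$ matrices with positive diagonals and nonzero entries at least $1/n$. If any $m$ consecutive digraphs have a strongly connected union, then any product of $nm$ consecutive matrices has all entries at least $n^{-nm}$. Indeed, the support of a column of the partial product never shrinks, and it grows every $m$ steps until it is full.
\item[(G2)] A row-stochastic matrix $P$ increases neither $|\cdot|$ nor $\osc$. If moreover $P_{ij}\ge\delta\nu_j$ for all $i,j$ and some probability vector $\nu$, then $\osc(Pv)\le(1-\delta)\osc v$. Indeed, $P-\delta\one\nu^\top$ is nonnegative with row sums $1-\delta$.
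\end{itemize}

\section{Distributed subnetwork zero-sum games}\label{sec_game}

For $l\in\{1,2\}$, subnetwork $\Xi_l$ has $n_l$ agents, an action set $\mathcal X_l\subseteq\mathbb R^{m_l}$, and a type $\theta_l\in\Theta_l$. The pair $\theta=(\theta_1,\theta_2)$ has density $p$ on $\Theta=\Theta_1\times\Theta_2$, with marginals $p_l$. Agent $i$ of $\Xi_l$ has the cost $f_{l,i}(x_l,x_{3-l},\theta)$, where its own team's action is written first. The team costs $f_l=\frac1{n_l}\sum_i f_{l,i}$ satisfy
\[
f_1(x_1,x_2,\theta)+f_2(x_2,x_1,\theta)=0\quad\text{on }\mathcal X_1\times\mathcal X_2\times\Theta.
\]
The strategy set $\Sigma_l$ consists of the measurable maps $\Theta_l\to\mathcal X_l$, and $\|\sigma_l\|_{\mathcal H_l}^2=\int\|\sigma_l(\theta_l)\|^2p_l(\theta_l)\,d\theta_l$. At time $t$, the agents of $\Xi_l$ communicate over a digraph $\mathcal G_l(t)$ with self-loops, and they may also have in-neighbors in $\Xi_{3-l}$.

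\begin{definition}
A pair $(\sigma_1^*,\sigma_2^*)\in\Sigma_1\times\Sigma_2$ is a BNE if, for each $l$ and almost every $\theta_l$, the action $\sigma_l^*(\theta_l)$ minimizes $\mathbb E[f_l(x_l,\sigma_{3-l}^*(\theta_{3-l}),\theta)\mid\theta_l]$ over $x_l\in\mathcal X_l$.
\end{definition}

Integrating over $\theta_l$ shows that a BNE is a saddle point on $\Sigma_1\times\Sigma_2$ of
\[
J(\sigma_1,\sigma_2)=\int_\Theta f_1(\sigma_1(\theta_1),\sigma_2(\theta_2),\theta)\,p(\theta)\,d\theta .
\]

\begin{assumption}\label{ass}
For $l\in\{1,2\}$:
\begin{itemize}
\item[(i)] $\mathcal X_l$ is a nonempty compact convex set;
\item[(ii)] $\Theta_l$ is a compact interval;
\item[(iii)] each $f_{l,i}$ is convex in $x_l$, and $f_l$ is $\mu$-strongly convex in $x_l$, with $\mu>0$;
\item[(iv)] each $f_{l,i}$ is $L_{l,j}$-Lipschitz in $x_j$ and $L_\theta$-Lipschitz in $\theta_j$, for $j=1,2$;
\item[(v)] $p$ is $L_p$-Lipschitz in each variable, and $p_l>0$ on $\Theta_l$;
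\item[(vi)] any $\R_0$ consecutive digraphs $\mathcal G_l(t)$ have a strongly connected union, and each agent of $\Xi_l$ has an in-neighbor in $\Xi_{3-l}$ at least once in any $\mathcal S_0$ consecutive times.
\end{itemize}
\end{assumption}

Since (vi) survives an increase of $\R_0$, \emph{we always choose $\R_0\ge\mathcal S_0$}. Every game and graph sequence allowed in \cite{ZCH} satisfies Assumption \ref{ass} for a suitable $\R_0$.

The algorithm evaluates costs at infeasible actions. As is implicit in \cite{ZCH}, each $f_{l,i}$ is therefore defined for all actions, with its convexity in $x_l$ and its Lipschitz constants $L_{l,j}$ preserved. Such an extension always exists, for instance
\[
\min_{x\in\mathcal X_l}\big\{f_{l,i}(x,\Pi_{\mathcal X_{3-l}}x_{3-l},\theta)+L_{l,l}\|x_l-x\|\big\}.
\]
We use strong convexity and the zero-sum identity at feasible actions only.

\section{BNE seeking algorithm and main result}\label{sec_alg}

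We now recall the algorithm of \cite{ZCH}.

\textbf{Discretization.} Cut $\Theta_l$ into $N_l$ intervals, called cells, each of probability $1/N_l$. Let $h$ be the largest length of a cell. For $\theta\in\Theta$, let $\widetilde\theta$ be the pair of right endpoints of the cells containing $\theta_1$ and $\theta_2$. We identify a function that is constant on cells with its vector of values $\sigma_l=(\sigma_l^1,\dots,\sigma_l^{N_l})\in\mathbb R^{N_lm_l}$, so that $\|\sigma_l\|_{\mathcal H_l}^2=\|\sigma_l\|^2/N_l$. The feasible vectors form the set $\widetilde\Sigma_l=\mathcal X_l^{N_l}$. Fix $E_l>L_{l,l}$, and for arbitrary vectors put
\[
\Phi_{l,i}(\sigma_l,\sigma_{3-l})=\int_\Theta f_{l,i}\big(\sigma_l(\theta_l),\sigma_{3-l}(\theta_{3-l}),\widetilde\theta\,\big)\,p(\theta)\,d\theta+\frac{E_l}{N_l}\sum_{r=1}^{N_l}\dist(\sigma_l^r,\mathcal X_l).
\]
These functions are convex in the first argument and Lipschitz in each argument, with a common constant $\Lambda$. Let $\Phi_l=\frac1{n_l}\sum_i\Phi_{l,i}$. On $\widetilde\Sigma_1\times\widetilde\Sigma_2$ the penalties vanish, and
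\begin{equation}\label{eq_zs}
\tJ(\sigma_1,\sigma_2):=\Phi_1(\sigma_1,\sigma_2)=-\Phi_2(\sigma_2,\sigma_1).
\end{equation}
By the minimax theorem, $\tJ$ has a saddle point $(\ts_1^*,\ts_2^*)$ there, the discrete equilibrium. Both $J$ and $\tJ$ are $\mu$-strongly convex-concave for the norms $\|\cdot\|_{\mathcal H_l}$, so \eqref{eq_growth} applies to both.

\textbf{Sparsification.} For each integer $q$, during the \emph{window} $t=q\R_0+1,\dots,(q+1)\R_0$, the agents of $\Xi_l$ transmit only the $d_l$ entries $qd_l+1,\dots,(q+1)d_l$ modulo $N_lm_l$. Call these entries \emph{active}. If entry $k$ is active at time $t$, then for each edge $j\to i$ of $\mathcal G_l(t)$ set
\[
[A_{l,k}(t)]_{ij}=1/\mathrm{indeg}(i),\qquad[B_{l,k}(t)]_{ij}=1/\mathrm{outdeg}(j),
\]
and set all other elements to zero. If $k$ is not active, both matrices are $I$. Thus $A_{l,k}(t)$ is row-stochastic and $B_{l,k}(t)$ is column-stochastic. Put $\R=\R_0\max_l\lceil N_lm_l/d_l\rceil$, and call the times $q\R,\dots,(q+1)\R-1$ the $q$-th \emph{block}.

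\begin{algo}[\cite{ZCH}]\label{alg}
Agent $i$ of $\Xi_l$ holds a strategy $\sigma_{l,i}(t)$, a surplus $s_{l,i}(t)$, and an estimate $\hat\zeta_{l,i}(t)$ of the rival strategy. For given $l$ and $k$, let $z(t),s(t)\in\mathbb R^{n_l}$ collect the $k$-th entries of the strategies and of the surpluses in $\Xi_l$, and drop the indices of $A$ and $B$.

\emph{Initialization.} Set $\sigma_{l,i}(0)=s_{l,i}(0)=\hat\zeta_{3-l,j}(0)=x_{l0}\in\widetilde\Sigma_l$ for all $i,j$.

\emph{Communication.} If $k$ is active, agent $j$ of $\Xi_l$ sends $[A(t)z(t)]_j$ to its out-neighbors in $\Xi_{3-l}$. An agent receiving such numbers takes their mean as the $k$-th entry of its estimate. Entries not received stay unchanged.

\emph{Update.} Let $g_{l,i}(q)$ be a subgradient of $\Phi_{l,i}(\cdot,\hat\zeta_{l,i}(q\R))$ at $\sigma_{l,i}(q\R)$. Set
\begin{equation}\label{eq_update}
\begin{aligned}
z(t+1)&=A(t)z(t)+w(t)+e(t),\\
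s(t+1)&=B(t)s(t)+(I-A(t))z(t)-w(t).
\end{aligned}
\end{equation}
At the last time $t$ of block $q$, we take $w(t)=\eta s(q\R)$ and $e_i(t)=-\alpha(q)[g_{l,i}(q)]_k$. At all other times $w(t)=e(t)=0$.
\end{algo}

The stepsizes are positive, with $\sum_q\alpha(q)=\infty$ and $\sum_q\alpha^2(q)<\infty$. For the gain $\eta>0$, we require \emph{either one} of the following conditions.
\begin{itemize}
\item[(a)] $\eta\le\min_l\kappa_l^{-5}$, where $\kappa_l=4n_l\R\,n_l^{2n_l\R}$.
\item[(b)] For each $l$ and $k$, let $M(q',q)$ be the matrix that takes $(z,s)$ from time $q\R$ to time $q'\R$ when $e=0$. There are $\Gamma>0$ and $\xi\in(0,1)$ such that
\[
\Big\|M(q',q)-\frac1{n_l}\begin{bmatrix}\one\\0\end{bmatrix}[\one^\top\ \one^\top]\Big\|\le\Gamma\xi^{q'-q}\quad\text{for all }q'\ge q\ge0.
\]
\end{itemize}
Condition (a) is explicit and can be met for every network. Condition (b) is the estimate quoted as \cite[Lemma 6]{ZCH}, in the form used there. We include it only so that every gain for which that estimate holds is also covered.

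\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold with $\R_0\ge\mathcal S_0$, let $(\sigma_1^*,\sigma_2^*)$ be the BNE, and let $\eta$ satisfy {\rm(a)} or {\rm(b)}. Then in Algorithm \ref{alg}, $\sigma_{l,i}(t)\to\ts_l^*$ and $s_{l,i}(t)\to0$ for every agent, and
\begin{equation}\label{eq_bound}
\sum_{l=1}^2\|\ts_l^*-\sigma_l^*\|_{\mathcal H_l}^2\le\frac4\mu\big(2L_\theta+\bar fL_p|\Theta|\big)h,
\end{equation}
where $\bar f$ is the maximum of $|f_1|$ on $\mathcal X_1\times\mathcal X_2\times\Theta$ and $|\Theta|$ is the area of $\Theta$. In particular, $\|\ts_l^*-\sigma_l^*\|_{\mathcal H_l}\to0$ as $N_1,N_2\to\infty$.
\end{theorem}

\begin{remark}
Our statement differs from the printed text of \cite{ZCH} in three places.
\begin{itemize}
\item[(i)] Conditions (a) and (b) replace the printed range $0<\eta<\Upsilon$, which Section \ref{sec_ex} shows to be insufficient.
\item[(ii)] The matrix $B$ is the transpose of the printed one. The proof in \cite{ZCH} also needs its columns to sum to one.
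\item[(iii)] A window must be long enough for both parts of Assumption \ref{ass}(vi). Some such requirement is necessary. If $\R_0=1$, $d_l=N_lm_l/2$, and the subnetworks are linked at even times only, then half of the entries never reach the rival.
\end{itemize}
\end{remark}

\section{Technical details of Algorithm \ref{alg}}\label{sec_tech}

Each of the two steps of the algorithm needs one lemma.

\subsection{Discretization step}
The first lemma does not involve the network. It is proved in Appendix A.

\begin{lemma}\label{lem_dis}
Under Assumption \ref{ass}{\rm(i)--(v)}, the bound \eqref{eq_bound} holds, and $h\to0$ as $N_1,N_2\to\infty$.
\end{lemma}

\subsection{Communication step}
Let $\bar\sigma_l(t)=\frac1{n_l}\sum_i(\sigma_{l,i}(t)+s_{l,i}(t))$. By \eqref{eq_update}, the sum $\one^\top(z+s)$ changes by $\one^\top e(t)$ at time $t$. Hence $\bar\sigma_l$ is constant on each block, and
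\begin{equation}\label{eq_mean}
\bar\sigma_l((q+1)\R)=\bar\sigma_l(q\R)-\frac{\alpha(q)}{n_l}\sum_{i=1}^{n_l}g_{l,i}(q),\qquad\|g_{l,i}(q)\|\le\Lambda .
\end{equation}
The second lemma involves the game only through this bound on the subgradients. It is proved in Appendix B.

\begin{lemma}\label{lem_com}
Under the hypotheses of Theorem \ref{thm}, the vectors $\sigma_{l,i}(t)-\bar\sigma_l(t)$, $s_{l,i}(t)$, and $\hat\zeta_{l,i}(t)-\bar\sigma_{3-l}(t)$ tend to zero for every agent.
\end{lemma}

\section{Convergence analysis}\label{sec_conv}

We begin with a fact about real sequences.

\begin{lemma}\label{lem_trap}
Let $c,\beta>0$ and $\varepsilon_q\to0$. If $a_q\ge0$ and $a_{q+1}\le a_q-\alpha(q)(c\,a_q^\beta-\varepsilon_q)$ for all $q$, then $a_q\to0$.
\end{lemma}

\begin{proof}
Fix $\gamma>0$. For all large $q$, if $a_q\le\gamma$ then $a_{q+1}\le2\gamma$, and if $a_q>\gamma$ then $a_{q+1}\le a_q-\alpha(q)c\gamma^\beta/2$. Since $\sum_q\alpha(q)=\infty$, the second case cannot last forever. So the sequence enters $[0,\gamma]$ at a large time and never leaves $[0,2\gamma]$ afterwards.
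\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
By Lemmas \ref{lem_dis} and \ref{lem_com}, it remains to show that $\bar\sigma_l(q\R)\to\ts_l^*$. We omit the time $q\R$, and mark the time $(q+1)\R$ by a superscript $+$. For any $\omega\in\mathbb R^{N_lm_l}$, the subgradient inequality and the Lipschitz bounds give
\[
\langle g_{l,i}(q),\bar\sigma_l-\omega\rangle\ge\Phi_{l,i}(\bar\sigma_l,\bar\sigma_{3-l})-\Phi_{l,i}(\omega,\bar\sigma_{3-l})-2\Lambda\big(\|\sigma_{l,i}-\bar\sigma_l\|+\|\hat\zeta_{l,i}-\bar\sigma_{3-l}\|\big).
\]
Expand $\|\bar\sigma_l^+-\omega\|^2$ using \eqref{eq_mean}. By Lemma \ref{lem_com} and $\alpha(q)\to0$,
\begin{equation}\label{eq_descent}
\|\bar\sigma_l^+-\omega\|^2\le\|\bar\sigma_l-\omega\|^2-2\alpha(q)\big[\Phi_l(\bar\sigma_l,\bar\sigma_{3-l})-\Phi_l(\omega,\bar\sigma_{3-l})-o(1)\big],
\end{equation}
where $o(1)$ tends to zero as $q\to\infty$ and does not depend on $\omega$.

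Firstly, take $\omega=\tau_l:=\Pi_{\widetilde\Sigma_l}\bar\sigma_l$, and put $\rho_l=\|\bar\sigma_l-\tau_l\|$. The projection acts cell by cell, so
\[
\Phi_l(\bar\sigma_l,\bar\sigma_{3-l})-\Phi_l(\tau_l,\bar\sigma_{3-l})\ge\frac{E_l-L_{l,l}}{N_l}\sum_{r=1}^{N_l}\|\bar\sigma_l^r-\tau_l^r\|\ge\frac{E_l-L_{l,l}}{N_l}\,\rho_l .
\]
Also $\rho_l^+\le\|\bar\sigma_l^+-\tau_l\|$. Thus Lemma \ref{lem_trap}, with $a_q=\rho_l^2$ and $\beta=1/2$, gives $\rho_l\to0$.

Secondly, take $\omega=\ts_l^*$ and add \eqref{eq_descent} for $l=1,2$. Replacing $\bar\sigma_1,\bar\sigma_2$ by $\tau_1,\tau_2$ in the brackets now costs only $o(1)$. Put $V=\sum_l\|\bar\sigma_l-\ts_l^*\|^2$ and $N=\max_lN_l$. By \eqref{eq_zs} and \eqref{eq_growth}, the two brackets add up to
\[
\tJ(\tau_1,\ts_2^*)-\tJ(\ts_1^*,\tau_2)-o(1)\ge\frac\mu{2N}\sum_{l=1}^2\|\tau_l-\ts_l^*\|^2-o(1)=\frac\mu{2N}V-o(1),
\]
where the last step uses $\rho_l\to0$ and the boundedness of $\widetilde\Sigma_l$. Hence $V^+\le V-\alpha(q)(\mu V/N-o(1))$, and Lemma \ref{lem_trap} with $\beta=1$ gives $V\to0$.
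\end{proof}

\section{An example on the choice of the gain}\label{sec_ex}

This section is not needed for Theorem \ref{thm}. The range printed in \cite{ZCH} is
\[
0<\eta<\Upsilon=\min_l\Big(\frac{1-|\lambda_3|}{20+8n_l}\Big)^{n_l},
\]
where $\lambda_3$ is the third largest eigenvalue of $M(q+1,q)$ at $\eta=0$. Taking $\eta<36^{-2}$ in the next result shows that this range does not ensure convergence.

\begin{proposition}
Consider any game satisfying Assumption \ref{ass}{\rm(i)--(v)} with $n_1=n_2=2$. Let $d_l=N_lm_l$, $x_{10}\ne0$, and $\eta\in(0,1)$. There are digraphs satisfying Assumption \ref{ass}{\rm(vi)}, with $\Upsilon=36^{-2}$, and there is $c>0$, such that Algorithm \ref{alg} with $\alpha(q)=c/(q+1)$ produces unbounded strategies.
\end{proposition}

\begin{proof}
Keep all edges between the subnetworks at all times, and let $\R=\R_0=2K+1$. In each subnetwork and each block, one agent $a$ is the sender and the other agent $b$ is the receiver. They swap roles after every block. The edge $a\to b$ is present throughout the block, and $b\to a$ only at its middle time. So (vi) holds. At the middle time $A=B=\frac12\one\one^\top$. Hence at $\eta=0$ the matrix $M(q+1,q)$ is block triangular with stochastic diagonal blocks of rank one. Therefore $\lambda_3=0$ and $\Upsilon=36^{-2}$.

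Fix $k$ with $[x_{10}]_k\ne0$, and put $u=z-[\bar\sigma_1]_k\one$, so that $u_a+u_b+s_a+s_b=0$. Ignore $w$ and $e$ for the moment. A one-way step fixes $u_a$ and halves both $u_b-u_a$ and $s_a$, while the middle step averages $u_a$ and $u_b$. Up to a linear error of norm $O(2^{-K})$, a block therefore maps $(u_a,u_b,s_a,s_b)$ to $(u_a,u_a,0,-2u_a)$. The term $w$ then adds $\eta(s_a,s_b,-s_a,-s_b)$. Let $X(q)=(u_a,s_a,s_b)^\top$ at the start of block $q$. After the swap of roles, we obtain
\[
X(q+1)=W_KX(q)+O(\alpha(q)),\qquad W_K=W+O(2^{-K}),\qquad
W=\begin{bmatrix}1&0&\eta\\-2&0&-\eta\\0&-\eta&0\end{bmatrix},
\]
with $X(0)=[x_{10}]_k(-1,1,1)^\top$.

The characteristic polynomial $(\lambda-1)(\lambda^2-\eta^2)-2\eta^2$ of $W$ is negative at $1$ and has positive derivative on $[1,\infty)$. So $W$ has a simple eigenvalue $\lambda>1$. Its left eigenvector $v=\big(1,\frac{1-\lambda}2,\frac{\eta(1+\lambda)}{2\lambda}\big)^\top$ satisfies $v^\top(-1,1,1)^\top<-1+\eta<0$. By continuity, for large $K$ the matrix $W_K$ has an eigenvalue $\lambda_K>1$ and a left eigenvector $v_K$ with $v_K^\top X(0)\ne0$. Fix such a $K$. Uniformly in $q$,
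\[
\lambda_K^{-q}\,v_K^\top X(q)=v_K^\top X(0)+O(c),
\]
so $X(q)$ is unbounded when $c$ is small. If $z$ were bounded, the first line of \eqref{eq_update} would bound $s(q\R)$, and hence $X(q)$. Thus $z$ is unbounded.
\end{proof}

\begin{remark}
In this example $\det(I-W_K)=-2\eta^2+O(2^{-K})$. So $W_K$ has an eigenvalue above $1$ whenever $C2^{-K/2}\le\eta<1$, for an absolute constant $C$. Any general threshold that makes \eqref{eq_update} stable must therefore be exponentially small in $\R_0$, as the one in (a) is. We have not optimized its exponent.
\end{remark}

\section{Conclusion}\label{sec_con}

We gave a short proof of the convergence and error bound in the main theorem of \cite{ZCH}, under Assumption \ref{ass} and with corrected conditions on the gain and the window. For gains satisfying (a), the proof includes the consensus step, which the original argument quoted. The separate convergence-rate theorem of \cite{ZCH} was not considered here.

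\section*{Appendix A\quad Proof of Lemma \ref{lem_dis}}

Let $\widetilde p(\theta)$ be the mean of $p$ over the grid rectangle containing $\theta$. The mean distance from a point of a cell to the other points of that cell is at most $h/2$, so $|p-\widetilde p|\le L_ph$. The formula
\[
\tJ(\sigma_1,\sigma_2)=\int_\Theta f_1\big(\sigma_1(\theta_1),\sigma_2(\theta_2),\widetilde\theta\,\big)\,\widetilde p(\theta)\,d\theta
\]
agrees with \eqref{eq_zs} on step strategies and extends $\tJ$ to all of $\Sigma_1\times\Sigma_2$. Replacing first $\theta$ by $\widetilde\theta$ in the last argument of $f_1$, and then $p$ by $\widetilde p$, gives
\[
|J-\tJ|\le\Delta:=(2L_\theta+\bar fL_p|\Theta|)h\quad\text{on }\Sigma_1\times\Sigma_2 .
\]
Let $\tau_l\in\widetilde\Sigma_l$ be the vector of Lebesgue means of $\sigma_l^*$ over the cells. On each rectangle, $\widetilde p$, $\widetilde\theta$, $\ts_1^*$, and $\ts_2^*$ are constant. Jensen's inequality therefore gives the outer inequalities in
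\[
\tJ(\ts_1^*,\sigma_2^*)\le\tJ(\ts_1^*,\tau_2)\le\tJ(\tau_1,\ts_2^*)\le\tJ(\sigma_1^*,\ts_2^*),
\]
and the middle one is the saddle property of $(\ts_1^*,\ts_2^*)$. By \eqref{eq_growth} for $J$,
\[
\frac\mu2\sum_{l=1}^2\|\ts_l^*-\sigma_l^*\|_{\mathcal H_l}^2\le J(\ts_1^*,\sigma_2^*)-J(\sigma_1^*,\ts_2^*)\le2\Delta,
\]
which is \eqref{eq_bound}. Finally, $p_l$ is continuous and positive on a compact interval, so $h\le\max_l1/(N_l\min p_l)\to0$. \qed

\section*{Appendix B\quad Proof of Lemma \ref{lem_com}}

Fix $l$ and $k$, and put $u=z-[\bar\sigma_l]_k\one$. Write $n=n_l$, $T=2n\R$, $\delta=n^{-T}$, and $\kappa=\kappa_l=2T/\delta$. Then $n\le\kappa/4$ and $1/\delta\le\kappa/4$. Any $2\R$ consecutive times contain $\R/\R_0$ consecutive windows, and hence a whole window in which $k$ is active. By (G1), a product of $T$ consecutive matrices $A(t)$, or $B(t)$, has all entries at least $\delta$.

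Assume (a). We show that $u,s\to0$ by bounding the disagreement in terms of the feedback $w$, and then $w$ in terms of the disagreement. For a sequence $a$, put $\|a\|_Q=(\sum_{t=0}^Q|a(t)|^2)^{1/2}$, and let $O(1)$ denote bounds independent of $Q$. Since the subgradients are bounded, $\|e\|_Q=O(1)$. For nonnegative sequences and $0<\gamma\le1$, we have the rule
\begin{equation}\label{eq_rule}
a(t+m)\le(1-\gamma)a(t)+\sum_{j=0}^{m-1}b(t+j)\ \text{ for all }t
\quad\Longrightarrow\quad
\|a\|_Q\le\frac m\gamma\|b\|_Q+O(1),
\end{equation}
because the triangle inequality gives $\|a\|_Q\le\|a\|_{m-1}+(1-\gamma)\|a\|_Q+m\|b\|_Q$.

\emph{The feedback bounds the disagreement.} Let $\pi(0)=\one$ and $\pi(t+1)=B(t)\pi(t)$. Then $\sum_i\pi_i=n$ and $\delta\le\pi_i\le n$. The lower bound comes from the self-loops for $t<T$, and from (G1) for $t\ge T$. The ratios $y_i=s_i/\pi_i$ satisfy
\[
|y(t+1)-P(t)y(t)|\le\frac{\osc z(t)+|w(t)|}{\delta},\qquad P_{ij}(t)=\frac{B_{ij}(t)\pi_j(t)}{\pi_i(t+1)} .
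\]
Each $P(t)$ is row-stochastic, and the $(i,j)$ entry of $P(t+T-1)\cdots P(t)$ is at least $\delta\pi_j(t)/n$. By (G2), $T$ consecutive matrices $A(t)$, or $P(t)$, shrink the oscillation by the factor $1-\delta$. Rule \eqref{eq_rule} with $m=T$ and $\gamma=\delta$ gives
\[
\|\osc z\|_Q\le\kappa\|w\|_Q+O(1),\qquad
\|\osc y\|_Q\le\frac\kappa\delta\big(\|\osc z\|_Q+\|w\|_Q\big)+O(1).
\]
So the disagreement $D=\osc z+\osc y$ satisfies
\begin{equation}\label{eq_gain1}
\|D\|_Q\le\kappa^3\|w\|_Q+O(1).
\end{equation}

\emph{The disagreement bounds the feedback.} By the definition of $\bar\sigma_l$, we have $\sum_j\frac1nu_j+\sum_i\frac{\pi_i}ny_i=0$. Both sums are convex combinations, so
\begin{equation}\label{eq_key}
|u_j+y_i|\le D\ \text{ for all }i,j,\qquad\text{and hence}\qquad|s|\le n(|u|+D).
\end{equation}
Let $t$ be a multiple of $\R$, and put $v=A(t+\R-1)\cdots A(t)u(t)$. Then $u(t+\R)$ differs from $v+\eta s(t)$ by at most $2|e(t+\R-1)|$ in each entry, and
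\[
v_i+\eta s_i(t)=(1-\eta\pi_i(t))\,v_i+\eta\pi_i(t)\,(v_i+y_i(t)).
\]
Each $v_i$ is a convex combination of the $u_j(t)$, and $\eta n\le1$. So \eqref{eq_key} yields
\[
|u(t+\R)|\le(1-\eta\delta)|u(t)|+\eta nD(t)+2|e(t+\R-1)| .
\]
Let $a(t)=|u(t)|$ at multiples of $\R$, and $a(t)=0$ elsewhere. Rule \eqref{eq_rule} with $m=\R$, $\gamma=\eta\delta$, and $b=\eta nD+2|e|$ gives $\|a\|_Q\le\frac\kappa4\|D\|_Q+O(1)$. By \eqref{eq_key} and the definition of $w$,
\begin{equation}\label{eq_gain2}
\|w\|_Q\le\eta n\big(\|a\|_Q+\|D\|_Q\big)\le\frac{\eta\kappa^2}8\|D\|_Q+O(1).
\end{equation}

Since $\eta\kappa^5\le1$, \eqref{eq_gain1} and \eqref{eq_gain2} give $\|D\|_Q\le\frac18\|D\|_Q+O(1)$. Thus $D$ and $a$ are square summable and tend to zero. Inside a block $|u|$ does not increase, so $u\to0$. Then $s\to0$ by \eqref{eq_key}.

If (b) holds instead, linearity shows that $(u,s)$ at time $q\R$ has size $O\big(\xi^q+\sum_{r<q}\xi^{q-1-r}\alpha(r)\big)$, which tends to zero. Inside a block, $(u,s)$ evolves by fewer than $\R$ uniformly bounded linear maps. So again $u,s\to0$.

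\emph{The estimates.} Since $\R_0\ge\mathcal S_0$, each agent of $\Xi_{3-l}$ receives entry $k$ during every complete window in which $k$ is active. For $t\ge2\R$, the number $[\hat\zeta_{3-l,i}(t)]_k$ is therefore a convex combination of the entries of $z(t')$, for some $t'\in(t-2\R,t]$. Now $u(t')\to0$, and $\bar\sigma_l(t')-\bar\sigma_l(t)\to0$ by \eqref{eq_mean}. Hence $[\hat\zeta_{3-l,i}(t)-\bar\sigma_l(t)]_k\to0$. \qed

\end{document}
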